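# Optimal Approximation Algorithms for Expectile Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectile matrix factorization (EMF) fits a rank-$k$ matrix under a squared loss that charges residuals of one sign $\kappa$ times more than residuals of the other. Its existing recovery guarantee assumes noiseless data. However, the loss is designed for skewed and noisy data, on which the truncated SVD guarantees only $\kappa$ times the optimal loss. In this paper, we determine how well EMF can be solved on an arbitrary data matrix. At every expectile level, the best polynomial-time approximation ratio is $1+\Theta(\sqrt\kappa-1)$: we give an algorithm and a matching NP-hardness result. A single additional rank lowers the ratio to $O(\log\kappa)$, which is optimal under a hardness conjecture for random subspaces. Rank $O(k\varepsilon^{-2}\log\kappa)$ gives ratio $1+\varepsilon$, whereas earlier guarantees need rank linear in $\kappa$. Up to an additive error, the upper bounds extend to randomly sampled entries of any bounded matrix.

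## Introduction

Low-rank models are often fitted to data whose mean is a poor summary, such as service response times or viewing durations. Zhu et al. (2017) therefore introduced *expectile matrix factorization* (EMF), which uses the asymmetric least squares loss of Newey and Powell (1987). At level $\omega$, positive residuals have weight $\omega$ and negative residuals have weight $1-\omega$. We write $\kappa$ for the ratio of the larger weight to the smaller one. Fitting a tail of the data requires a large $\kappa$.

EMF is usually solved by local methods. Tran, Osipenko, and Härdle (2014) study the same loss for principal component analysis, with a reweighting method that converges to a critical point. Ouyang, Tang, and Agyare (2024) use gradient descent. Zhu et al. give a global convergence result for alternating minimization, for noiseless measurements with the restricted isometry property (RIP). In that setting, however, every $\omega$ has the same minimizer. The asymmetry matters only when the data are not exactly of low rank, and for such data the complexity of EMF has remained open.

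General results on low-rank optimization pay linearly for the asymmetry. The truncated SVD has approximation ratio $\kappa$. The EMF loss is convex with condition number $\kappa$, so hard thresholding matches the best rank-$k$ loss using rank $O(\kappa^2k)$ (Jain, Tewari, and Kar 2014). Axiotis and Sviridenko (2021; 2022) reduce the dependence on $\kappa$ to linear, with a logarithmic dependence on the accuracy. Approximation algorithms for entrywise $\ell_p$ losses (Song, Woodruff, and Zhong 2017; Anderson, Bakshi, and Hopkins 2025) treat the two signs alike. NP-hardness is known for nonnegative underapproximation and for prescribed weights (Gillis and Glineur 2010; 2011), but these results do not cover EMF at a fixed level.

In this paper, we show that the true cost of asymmetry is much smaller than $\kappa$. *First*, we give an algorithm with ratio $O(\sqrt\kappa)$ at rank $k$. The same algorithm has ratio $O(\log\kappa)$ at rank $k+1$, and ratio $1+\varepsilon$ at rank $O(k\varepsilon^{-2}\log\kappa)$. For fixed $\varepsilon$, the last bound improves the known dependence on $\kappa$ exponentially. *Second*, we prove a matching NP-hardness result at rank $k$ for every fixed $\omega\ne1/2$. Least squares is thus the only level that admits an approximation scheme, unless P = NP. *Third*, we show that the logarithmic ratio cannot be improved with any constant number of extra ranks, under an average-case assumption. *Finally*, we extend the algorithm to partial observations, with no incoherence condition and no noise model.

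**Notation**: The Frobenius, spectral and nuclear norms are $\|A\|_F$, $\|A\|_2$ and $\|A\|_*$, and $\|v\|$ is the Euclidean norm of a vector. Singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $[A]_h$ is the SVD of $A$ truncated to $h$ terms. The operations $A_+=\max(A,0)$, $A_-=\max(-A,0)$ and $|A|$ are entrywise, as are inequalities between matrices. The letters $c,C$ denote positive absolute constants.

## Expectile Matrix Factorization on Arbitrary Data

Let $B\in\mathbb R^{m\times n}$ be any matrix, with $1\le k\le m\le n$. Negating $B$ exchanges $\omega$ and $1-\omega$, so we assume $\omega\le1/2$ and $\kappa=(1-\omega)/\omega$. Define
$$\|E\|_\kappa^2:=\|E_+\|_F^2+\kappa\|E_-\|_F^2 .$$
After dividing the loss by $\omega$, EMF becomes
$$\mathrm{OPT}:=\min_{\mathrm{rank}(M)\le k}F(M),\qquad F(M):=\|B-M\|_\kappa^2. \tag{1}$$
Let $M^*$ be a minimizer. An algorithm has *ratio $\alpha$ at rank $r$* if its output satisfies $\mathrm{rank}(\hat M)\le r$ and $\mathbb E F(\hat M)\le\alpha\,\mathrm{OPT}$ on every input.

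The quantity $\|E\|_\kappa$ is the Frobenius norm of $\max(E,-\sqrt\kappa E)$, so it satisfies the triangle inequality. Moreover,
$$\|E\|_F\le\|E\|_\kappa\le\sqrt\kappa\,\|E\|_F,$$
which gives the baseline $F([B]_k)\le\kappa\,\mathrm{OPT}$.

To do better, we must reduce the rank of a matrix while keeping the error on the cheap side. Suppose $T_{ij}=\langle x_i,y_j\rangle$. A random projection of the vectors perturbs entry $(i,j)$ on the scale $S_{ij}=\|x_i\|\|y_j\|$. The matrix $S$ has rank one. Subtracting a multiple of $S$ therefore makes nearly all errors cheap, at the price of one rank.

## Algorithm and Theoretical Results

Our algorithm solves $k+1$ convex programs and rounds the best solution. Fix an output rank $r\ge k$, let $\ell=1+\ln\kappa$, and set
$$\lambda_0=\sqrt\kappa,\qquad \lambda_q=\min\{2,\,9\sqrt{\ell/q}\}\quad(q\ge1),$$
$$\beta=\begin{cases}108\,\kappa^{1/4},&r=k,\\[2pt] 54\sqrt{(k+1)\min\{1,\ell/r\}},&r>k.\end{cases}$$

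**Algorithm 1** (Convex relaxation with one-sided rounding).

1. Take the pilot matrix $\tilde B=B$ and compute its SVD $\sum_i\sigma_iu_iv_i^{\sf T}$.
2. For $h=0,\dots,k$, let $H_h=\sum_{i\le h}u_iv_i^{\sf T}$ and $\Phi_h(M)=\|M\|_*-\langle H_h,M\rangle$. Compute
$$M_h\in\arg\min_M\ F(M)+\beta^{-1}\lambda_{r-h}^2\,\Phi_h(M)^2. \tag{2}$$
3. Select the $h$ with the smallest optimal value. Set $T=M_h-[M_h]_h$ and $q=r-h$.
4. From the SVD of $T$, write $T=XY^{\sf T}$ with $\|X\|_F^2=\|Y\|_F^2=\|T\|_*$. Let $x_i,y_j$ be the rows of $X,Y$, and let $S_{ij}=\|x_i\|\|y_j\|$.
5. With $\nu=q-1$ and $G$ a standard Gaussian matrix with $\nu$ columns, set
$$\tilde T=\begin{cases}0,&q=0,\\ -S,&1\le q<17\ell,\\ \nu^{-1}XGG^{\sf T}Y^{\sf T}-3\sqrt{\ell/\nu}\;S,&q\ge17\ell.\end{cases}$$
6. Output $\hat M=[M_h]_h+\tilde T$.

The penalty $\Phi_h$ is the linearized truncated nuclear norm of Hu et al. (2013). It is convex and nonnegative, so (2) is convex. Random projection of a factorization is also a standard device (see, e.g., Udell and Townsend 2019). Our additions are the shift by $S$ and the analysis of the choice of $h$.

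The algorithm runs in time polynomial in the length of $(B,\omega)$, for every $k$. We treat SVDs, Gaussian samples and convex programs as exact. If $\mathrm{rank}(B)\le r$, we can simply return $B$. Otherwise $\mathrm{OPT}\ge\sigma_{k+1}(B)^2$ is at least $2^{-\mathrm{poly}}$ in the input length, so polynomially many bits of precision suffice, with an arbitrarily small loss in the ratio.

**Theorem 1** (Approximation ratio). *For every $B$, $\omega$ and $r\ge k$, Algorithm 1 has ratio $(1+\beta)^2$ at rank $r$. In particular:*

*(a) for $r=k$, the better of $\hat M$ and $[B]_k$ has ratio $1+C(\sqrt\kappa-1)$;*

*(b) for $r=k+1$, the ratio is $O(\min\{k,\,1+\ln\kappa\})$;*

*(c) for $\varepsilon\in(0,1)$ and $r\ge Ck\varepsilon^{-2}(1+\ln\kappa)$, the ratio is $1+\varepsilon$.*

The square root comes from a trade-off. When $\sigma_k$ is large, the relaxed solution has a tail of size about $\mathrm{OPT}/\sigma_k$, and deleting it costs $\kappa\,\mathrm{OPT}^2/\sigma_k^2$. Giving up the $k$th direction to make room for $S$ costs $\sigma_k^2$ instead. The smaller of these is at most $\sqrt\kappa\,\mathrm{OPT}$. The next theorem shows that this loss is unavoidable.

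**Theorem 2** (Optimality at rank $k$). *Fix any rational $\omega\neq1/2$, and let $k$ be part of the input.*

*(a) It is NP-hard to approximate (1) within a factor $1+c(\sqrt\kappa-1)$.*

*(b) For general linear measurements, it is NP-hard to approximate $\min_{\mathrm{rank}(M)\le k}\|b-\mathcal A(M)\|_\kappa^2$ within a factor $1+c(\kappa-1)$, even if $\mathcal A$ is an isometry.*

Unless NP $\subseteq$ BPP, Theorems 1(a) and 2(a) identify the best ratio as $1+\Theta(\sqrt\kappa-1)$, uniformly over all levels. Part (b) concerns the sensing model of Zhu et al. with RIP constant zero. There their initialization $[\sum_ib_iA_i]_k$ is the least squares solution and has ratio $\kappa$. On noisy worst-case data, no efficient method improves on that ratio by more than a constant factor.

For rank $k+1$, our lower bound is conditional. Say that a subspace $W\subset\mathbb R^n$ *hides a $(q,\varepsilon)$-partition* if the coordinates can be split into $q$ nonempty classes with the following property: every unit vector that is constant on classes and sums to zero lies within distance $\varepsilon$ of $W$.

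**Assumption 1** (Hidden partition). *Fix any $q\ge2$ and $\varepsilon\in(0,1)$, and consider subspaces of $\mathbb R^n$ of dimension $\lfloor\varepsilon n\rfloor$. No randomized polynomial-time test both accepts a uniformly random subspace with probability $1-o(1)$ and rejects each subspace hiding a $(q,\varepsilon)$-partition with probability $1-o(1)$.*

This is a certification form of the conjectured hardness of the negatively spiked Wishart model, which is supported by low-degree lower bounds (Bandeira, Kunisky, and Wein 2020; Bandeira et al. 2021). We use it only in the next theorem.

**Theorem 3** (Optimality with extra rank). *Under Assumption 1, for every fixed $\omega\ne1/2$ and every fixed integer $a\ge1$, no polynomial-time algorithm has ratio $(\ln\kappa)/20$ at rank $k+a$.*

We now turn to missing entries. For an arbitrary observation pattern, no finite ratio at rank $k$ is achievable even when $\kappa=1$, since exact rank-three completion is NP-hard (Peeters 1996). Random sampling costs only an additive term.

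**Theorem 4** (Partial observations). *Let $B\in[-1,1]^{m\times n}$ be arbitrary, with $n\ge2$. Suppose each entry is observed independently with probability $R\ge(\ln n)/n$, and let $p=Rmn$. For every $r\ge k$, a polynomial-time variant of Algorithm 1 outputs $\hat M$ of rank at most $r$ with*
$$\frac{\mathbb EF(\hat M)}{mn}\le(1+4\beta)^2\left(\frac{\mathrm{OPT}}{mn}+C\kappa\sqrt{\frac{kn}{p}}\right).$$
*Here $F$ and $\mathrm{OPT}$ refer to all entries of $B$, including the unobserved ones.*

All proofs follow the references.

## Concluding Remarks

We have determined the approximability of EMF up to constants at every expectile level. The cost of asymmetry is of order $\sqrt\kappa$ at the target rank, and it falls to order $\log\kappa$ when one more factor is allowed. The added factor serves to move rounding errors to the cheap side of the loss. Our results are worst-case statements, the constants are not optimized, and we report no experiments. It remains open whether Theorem 3 follows from P $\ne$ NP alone, and whether a method as inexpensive as alternating minimization attains these ratios.

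## Preliminaries

**Lemma 1** (von Neumann's trace inequality). *For matrices of equal size, $\langle A,M\rangle\le\sum_i\sigma_i(A)\sigma_i(M)$.*

**Lemma 2** (Håstad 2001). *Given a CNF formula with exactly three literals per clause, it is NP-hard to distinguish whether it is satisfiable or every assignment violates at least one tenth of its clauses.*

**Lemma 3** (Ledoux and Talagrand 1991; Bandeira and van Handel 2016). *Let $\delta_{ij}$ be independent Bernoulli$(R)$ variables, and let $Z_{ij}=\pm\delta_{ij}$ with independent uniform signs. For $K$-Lipschitz functions $\varphi_{ij}$ and a compact set $\mathcal K\subset\mathbb R^{m\times n}$, $m\le n$,*
$$\mathbb E\sup_{M\in\mathcal K}\sum_{i,j}(\delta_{ij}-R)\varphi_{ij}(M_{ij})\le2K\,\mathbb E\sup_{M\in\mathcal K}\langle Z,M\rangle .$$
*Moreover, $\mathbb E\|Z\|_2\le C(\sqrt{Rn}+\sqrt{\ln n})$.*

## Proofs

### Roadmap

Theorems 1 and 4 rest on two lemmas. The first bounds the cost of rounding. The second shows that one of the penalties in (2) is small at the optimum.

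**Lemma 4.** *For every $T$ and $q\ge0$, Step 5 gives $\mathrm{rank}(\tilde T)\le q$ and $\mathbb E\|T-\tilde T\|_\kappa^2\le\lambda_q^2\|T\|_*^2$.*

**Lemma 5.** *Let $\tilde B$ be any pilot matrix. Then $\Phi_h(M)\ge\|M-[M]_h\|_*$ for all $M$ and $h$. If $\mathrm{rank}(M)\le k$, then some $h\in\{0,\dots,k\}$ satisfies*
$$\lambda_{r-h}\Phi_h(M)\le\beta\,\|\tilde B-M\|_F .$$

Theorem 2 follows by two reductions from the problem of finding a flat vector in a subspace. Sharper hardness for this type of problem is due to Briët, Regev, and Saket (2015). We include a short proof of the version we need. Let $\gamma=1/200$, and let $\mathbf e\in\mathbb R^N$ have all entries equal to $N^{-1/2}$.

**Lemma 6.** *Let $N$ be a perfect square, and let $W\subset\mathbb R^N$ be a rational subspace whose vectors all have the form $(x,-x)$. It is NP-hard to distinguish the following cases.*

- *Yes: some $z\in W$ has $|z|=\mathbf e$.*
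- *No: every $z\in W$ has $\langle|z|,\mathbf e\rangle\le(1-\gamma)\|z\|$.*

Theorem 3 uses the known fact that all vectors in a small random subspace look Gaussian (cf. Bickel, Kur, and Nadler 2018).

**Lemma 7.** *Fix $t$, $\delta>0$ and $\varphi:\mathbb R^t\to\mathbb R$ with $|\varphi(y)-\varphi(y')|\le K(1+\|y\|+\|y'\|)\|y-y'\|$. Let $\varepsilon>0$ be sufficiently small, and let $W\subset\mathbb R^n$ be uniformly random of dimension $\lfloor\varepsilon n\rfloor$. With probability $1-o(1)$, every $X\in\mathbb R^{n\times t}$ with orthonormal columns in $W$ satisfies*
$$\Big|\frac1n\sum_i\varphi(\sqrt n\,X_{i\cdot})-\mathbb E\varphi(g)\Big|\le\delta,\qquad g\sim N(0,I_t).$$

### Proof of Lemma 4

The rank bound is immediate. For $q=0$, we have $\|T\|_\kappa\le\sqrt\kappa\|T\|_*$.

Note that $\|S\|_F=\|T\|_*$ and $|T|\le S$. For $1\le q<17\ell$, we have $\lambda_q=2$ and $0\le T-\tilde T\le2S$, which proves the claim.

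Let $q\ge17\ell$, so that $\nu\ge16\ell$, and put $\theta=3\sqrt{\ell/\nu}$. Entries with $S_{ij}=0$ have no error. For any other entry,
$$T_{ij}-\tilde T_{ij}=S_{ij}(\theta-\xi).$$
Here $\xi$ is the average of $\nu$ independent copies of
$$\tfrac{1+\rho}2(g^2-1)-\tfrac{1-\rho}2(g'^2-1),$$
where $\rho=T_{ij}/S_{ij}$ and $g,g'$ are independent standard normals. Thus $\mathbb E\xi=0$ and $\mathbb E\xi^2\le2/\nu$.

Since $\ln\mathbb E\exp(s(g^2-1))\le2s^2$ for $|s|\le1/4$, we have $\mathbb E\exp(u\xi)\le\exp(2u^2/\nu)$ for $0\le u\le\nu/4$. Take $u=\sqrt{\nu\ell}$ and use $x_+^2\le u^{-2}\exp(ux)$. This gives
$$\mathbb E(\xi-\theta)_+^2\le\frac{\exp(2\ell-3\ell)}{\nu\ell}\le\frac1{\kappa\nu}.$$
Summing over the entries,
$$\mathbb E\|T-\tilde T\|_\kappa^2\le\Big(\theta^2+\frac3\nu\Big)\|S\|_F^2\le\frac{24\ell}q\|T\|_*^2\le\lambda_q^2\|T\|_*^2.\qquad\square$$

### Proof of Lemma 5

Let $\tau_i=\sigma_i(M)$ and $D_h=\sum_{i\le h}\tau_i-\langle H_h,M\rangle$. Lemma 1 gives $D_h\ge0$. Since $\Phi_h(M)=D_h+\sum_{i>h}\tau_i$, the first claim follows.

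Now let $\mathrm{rank}(M)\le k$ and $d=\|\tilde B-M\|_F$. If $d=0$, then $\Phi_k(M)=0$, so assume $d>0$. Put $\Delta_h=\|[\tilde B]_h-M\|_F$. For $h\ge1$, Lemma 1 applied to $[\tilde B]_h-\sigma_hH_h$ gives
$$\langle[\tilde B]_h,M\rangle\le\sum_{i\le h}\sigma_i\tau_i-\sigma_hD_h .$$
Expanding the square, we get $\Delta_h^2\ge\sum_{i>h}\tau_i^2+2\sigma_hD_h$. By the Eckart–Young theorem, we also have $\sum_{i>k}\sigma_i^2\le d^2$. With the convention $\sigma_0=\infty$, it follows that
$$\Phi_h(M)\le\frac{\Delta_h^2}{2\sigma_h}+\sqrt{k-h}\,\Delta_h,\qquad \Delta_h\le d+\sqrt{d^2+(k-h)\sigma_{h+1}^2}. \tag{3}$$

Let $s$ be the largest integer in $\{0,\dots,k\}$ with $s\,\sigma_{k-s+1}^2\le d^2$, and take $h=k-s$. Then $\Delta_h\le(1+\sqrt2)d$, and maximality gives $\sigma_h>d/\sqrt{s+1}$. Hence (3) yields
$$\Phi_h(M)\le6\sqrt{s+1}\,d. \tag{4}$$

*Case $r>k$.* Here $q=r-h=s+r-k$ satisfies $q\ge1$ and $(s+1)/q\le(k+1)/r$. Therefore
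$$\lambda_q\sqrt{s+1}\le9\sqrt{(k+1)\min\{1,\ell/r\}},$$
and (4) proves the claim.

*Case $r=k$ and $s\ge1$.* By (4) and $\ell\le2\sqrt\kappa$,
$$\lambda_s\Phi_h(M)\le54\sqrt{2\ell}\,d\le108\,\kappa^{1/4}d .$$

*Case $r=k$ and $s=0$.* Now $\sigma_k>d$, so $\Delta_k\le2d$ and $\Delta_{k-1}\le(1+\sqrt2)\sigma_k$. Applying (3) with $h=k$ and with $h=k-1$ gives
$$\lambda_0\Phi_k(M)\le\frac{2\sqrt\kappa\,d^2}{\sigma_k},\qquad\lambda_1\Phi_{k-1}(M)\le12\,\sigma_k .$$
The smaller bound is at most their geometric mean $\sqrt{24}\,\kappa^{1/4}d$. $\square$

### Proof of Theorem 1

We have $\|B-M^*\|_F^2\le\mathrm{OPT}$. Applying Lemma 5 to $M^*$, the value selected in Step 3 is at most $(1+\beta)\mathrm{OPT}$.

Next, $B-\hat M=(B-M_h)+(T-\tilde T)$ and $\|T\|_*\le\Phi_h(M_h)$. By Minkowski's inequality, Lemma 4 and Cauchy–Schwarz,
$$\mathbb EF(\hat M)\le\Big(\sqrt{F(M_h)}+\lambda_q\Phi_h(M_h)\Big)^2\le(1+\beta)\Big(F(M_h)+\beta^{-1}\lambda_q^2\Phi_h(M_h)^2\Big). \tag{5}$$
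This is at most $(1+\beta)^2\mathrm{OPT}$, and $\mathrm{rank}(\hat M)\le h+q=r$.

Parts (b) and (c) follow from the definition of $\beta$. For (a), the ratio is at most $\min\{\kappa,109^2\sqrt\kappa\}$. Use the first bound when $\kappa\le4$ and the second otherwise. $\square$

### Proof of Lemma 6

Take a formula from Lemma 2 with $J$ clauses. Give each variable a real value $y_v$, so that its two literals have values $\pm y_v$. Introduce reals $a_j,a_j'$ for each clause $j$, and one common real $w$.

Let $W_0\subset\mathbb R^{6J}$ consist of the vectors whose $j$th block is $(l_1,l_2,l_3,a_j,a_j',w)$, where $l_1,l_2,l_3$ are the values of the literals of clause $j$ and
$$l_1+l_2+l_3+a_j+a_j'-w=0. \tag{6}$$

A satisfying $\pm1$ assignment has $l_1+l_2+l_3\in\{-1,1,3\}$ in every clause. With $w=1$, it extends to a sign vector in $W_0$.

Suppose instead that every assignment violates at least $J/10$ clauses. Take $x\in W_0$, scaled so that $\|x\|^2=6J$ and $w\ge0$. Form $\bar x$ by replacing each of $y_v,a_j,a_j',w$ with its sign, taking the sign of zero to be $1$. On a violated clause, the left side of (6) at $\bar x$ is at most $-2$. That block therefore contributes at least $4/6$ to $\|x-\bar x\|^2$. Hence
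$$12J-2\|x\|_1=\|x-\bar x\|^2\ge J/15,$$
which gives $\|x\|_1\le(1-1/180)\sqrt{6J}\,\|x\|$.

Finally, replace $x$ by $(x,-x)$ and repeat every coordinate $12J$ times. Both cases are preserved, and $N=(12J)^2$. $\square$

### Proof of Theorem 2

Let $W$ be as in Lemma 6, and note that $\mathbf e\perp W$. Throughout, $E=B-M$.

**First reduction.** Let $Q$ be the orthogonal projection onto $(W\oplus\mathbb R\mathbf e)^\perp$. Set $B=I+Q$ and $k=N-2$.

In the Yes case, take $E=\mathbf e\mathbf e^{\sf T}+zz^{\sf T}\ge0$. The matrix $B-E$ annihilates both $\mathbf e$ and $z$, so $\mathrm{OPT}\le2$.

In the No case, let $\mathrm{rank}(M)\le N-2$, and let $P$ project onto a two-dimensional subspace of $\ker M$. Then $EP=P+QP$, so
$$\eta^2:=\|E\|_F^2-2=3\|QP\|_F^2+\|E(I-P)\|_F^2 .$$
In particular, $\|QP\|_F\le\eta$ and $\|E-P\|_F\le\eta$.

Choose a unit vector $z\perp\mathbf e$ in the range of $P$. Then $w=z-Qz$ lies in $W$, with $\|w\|\le1$ and $\|z-w\|\le\eta$. The vector $|w|$ has the form $(x,x)$, so it is orthogonal to $W$. Therefore
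$$\|(I-Q)|w|\|=\langle|w|,\mathbf e\rangle\le1-\gamma .$$
With $a=|z|$, it follows that
$$a^{\sf T}Pa\le\|Pa\|\le\|(I-Q)a\|+\|PQa\|\le1-\gamma+2\eta .$$
The matrix $\Gamma=aa^{\sf T}-zz^{\sf T}$ is entrywise nonnegative, and $\|\Gamma\|_F\le\sqrt2$. Since $z^{\sf T}Pz=1$,
$$-\sqrt2\,\|E_-\|_F\le\langle E,\Gamma\rangle\le\langle P,\Gamma\rangle+\sqrt2\,\eta\le-\gamma+(2+\sqrt2)\eta .$$
Cauchy–Schwarz now gives $\eta^2+\|E_-\|_F^2\ge\gamma^2/16$. Consequently,
$$F(M)=2+\eta^2+(\kappa-1)\|E_-\|_F^2\ge2+\frac{\gamma^2}{16}\min\{1,\kappa-1\}. \tag{7}$$

**Second reduction.** Now let $P$ project onto $W$. Set $k=\dim W$, $\sigma=\lfloor\kappa^{1/4}\rfloor$ and $\eta=\gamma/10$. Define $B$, and partition $M$, as
$$B=\begin{pmatrix}\sigma P&\mathbf e\\ \mathbf e^{\sf T}&-1/\sigma\end{pmatrix},\qquad M=\begin{pmatrix}A&u\\ v^{\sf T}&w\end{pmatrix}.$$

In the Yes case, take $A=\sigma P$, $u=z$, $v=-z$ and $w=-1/\sigma$. The last row of $M$ is $-z^{\sf T}/\sigma$ times the block of preceding rows, so $M$ has rank $k$. All residuals are nonnegative, and
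$$F(M)=\|\mathbf e-z\|^2+\|\mathbf e+z\|^2=4 .$$

In the No case, suppose that $\mathrm{rank}(M)\le k$ and $F(M)\le\eta^2\sigma^2$. Since $\kappa\ge\sigma^4\ge1$, this implies
$$\|A-\sigma P\|_2\le\eta\sigma,\qquad\|(u-\mathbf e)_+\|,\ \|(v-\mathbf e)_+\|\le\eta,\qquad w\le-\frac{1-\eta}\sigma. \tag{8}$$
We show that (8) is impossible. Its first condition gives $\sigma_k(A)\ge(1-\eta)\sigma$, so $A$ and $M$ both have rank $k$. Writing $A^\dagger$ for the pseudoinverse, we get $u=AA^\dagger u$ and $w=v^{\sf T}A^\dagger u$. For $z=Pu$,
$$\|u-z\|=\|(I-P)(A-\sigma P)A^\dagger u\|\le2\eta\|u\| .$$
Because $z$ has the form $(x,-x)$,
$$\|z\|^2=2\langle z_+,z\rangle\le\langle|z|,\mathbf e\rangle+\sqrt2\,\|z\|\,\|(z-\mathbf e)_+\| .$$
Thus $\|z\|\le1-\gamma+\sqrt2(\eta+2\eta\|u\|)$. Together with $\|u\|\le\|z\|+2\eta\|u\|$, this gives $(1-5\eta)\|u\|\le1-8\eta$, and so $\|u\|\le1-3\eta$. The same argument applied to $M^{\sf T}$ gives $\|v\|\le1-3\eta$. Hence
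$$|w|\le\frac{(1-3\eta)^2}{(1-\eta)\sigma}<\frac{1-\eta}\sigma,$$
which contradicts (8). We conclude that $\mathrm{OPT}>\eta^2\sigma^2\ge\eta^2\sqrt\kappa/4$.

**Part (a).** The two reductions give gaps $1+c_1\min\{1,\kappa-1\}$ and $c_2\sqrt\kappa$, with absolute constants $c_1,c_2>0$. Use the first when $\sqrt\kappa\le2/c_2$ and the second otherwise. In both ranges, the gap exceeds $1+c(\sqrt\kappa-1)$ for a small enough $c$.

**Part (b).** Use the second reduction with $\sigma=1$. Measure each entry of the upper left block twice, with coefficients $2^{-1/2}$ and $-2^{-1/2}$. Measure every other entry once, with coefficient $1$. This defines an isometry $\mathcal A$, and we take $b=\mathcal A(B)$.

A residual $x$ in the upper left block now costs $(1+\kappa)x^2/2$, whatever its sign. The Yes solution still has loss $4$. Any loss of at most $\eta^2\kappa/2$ implies (8), which is impossible in the No case. The gap is therefore $\eta^2\kappa/8$. For bounded $\kappa$ we use (7), since entrywise measurement is also an isometry. $\square$

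### Proof of Lemma 7

Let $\bar\varphi(X)$ denote the average in the statement. By Cauchy–Schwarz,
$$|\bar\varphi(X)-\bar\varphi(X')|\le K(1+\|X\|_F+\|X'\|_F)\|X-X'\|_F. \tag{9}$$
Realize $W$ as the range of an $n\times\lfloor\varepsilon n\rfloor$ matrix $G$ with independent $N(0,1/n)$ entries. With probability $1-o(1)$, all singular values of $G$ lie in $[1-2\sqrt\varepsilon,1+2\sqrt\varepsilon]$.

Every admissible $X$ equals $G(G^{\sf T}G)^{-1/2}O$ for some $O$ with $t$ orthonormal columns. The set of such $O$ has a $\sqrt\varepsilon$-net in spectral norm of size at most $(3/\sqrt\varepsilon)^{\varepsilon nt}$. For the nearest net point $O'$, we have $\|X-GO'\|_F\le4\sqrt{t\varepsilon}$.

For a fixed $O'$, the rows of $\sqrt n\,GO'$ are independent copies of $g$, and $\varphi(g)$ is subexponential. By Bernstein's inequality, $\bar\varphi(GO')$ is within $\delta/2$ of $\mathbb E\varphi(g)$ except with probability $2\exp(-c'n)$, where $c'>0$ does not depend on $\varepsilon$. For small $\varepsilon$, a union bound over the net and (9) complete the proof. $\square$

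### Proof of Theorem 3

Fix $\kappa>1$ and $a$. We first choose a large integer $t$, then a small $\varepsilon$, and finally let $n\to\infty$. Put $q=t+a+2$. Given a subspace $W$ of dimension $D=\lfloor\varepsilon n\rfloor$ with projection $P$, set
$$B=P,\qquad k=D-t-a.$$

**Subspaces hiding a partition.** Let $Z$ be the $(q-1)$-dimensional space of zero-sum vectors that are constant on classes. The space $Z'=PZ\subset W$ has the same dimension, and their projections satisfy $\|P_Z-P_{Z'}\|_F\le\sqrt{2q}\,\varepsilon$.

Let $\mathbf e\in\mathbb R^n$ have all entries equal to $n^{-1/2}$. The matrix $M=P-P_{Z'}-\mathbf e\mathbf e^{\sf T}$ has rank at most $D-q+2=k$. The matrix $P_Z+\mathbf e\mathbf e^{\sf T}$ averages over classes, so it is nonnegative and has squared Frobenius norm $q$. Therefore
$$\mathrm{OPT}\le q\,(1+\sqrt{2\kappa}\,\varepsilon)^2\le2t. \tag{10}$$

**Random subspaces.** We claim that, with probability $1-o(1)$,
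$$F(M)>\tfrac19\,t\ln\kappa\quad\text{whenever }\mathrm{rank}(M)\le k+a=D-t. \tag{11}$$
Fix such an $M$, let $E=P-M$, and choose orthonormal vectors $x_1,\dots,x_t\in W\cap\ker M$. Then $x_l^{\sf T}Ex_l=1$ for each $l$.

Since $\mathrm{rank}(M)\le D$, we have $2\|M\|_*\le D+\|M\|_F^2$. Deleting off-diagonal blocks does not increase the nuclear norm, so
$$\|(I-P)M(I-P)\|_*\le\|M\|_*-\langle P,M\rangle\le\tfrac12\|E\|_F^2\le\tfrac12F(M). \tag{12}$$

We will test $E$ against a nonnegative matrix. Let $\theta=\sqrt{(\ln\kappa)/t}\le1$, and let $\psi$ clip a real number to $[-\theta^{-1/2},\theta^{-1/2}]$. For $S\subseteq\{1,\dots,t\}$, define $\chi_S\in\mathbb R^n$ by
$$\chi_S(i)=n^{-1/2}\prod_{l\in S}\psi(\sqrt n\,x_l(i)),$$
and set $\Gamma=\sum_S(-\theta)^{|S|}\chi_S\chi_S^{\sf T}$. Its entries are
$$\Gamma_{ij}=\frac1n\prod_{l=1}^t\Big(1-\theta\,\psi(\sqrt n\,x_l(i))\,\psi(\sqrt n\,x_l(j))\Big)\ge0 .$$

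Apply Lemma 7 in dimension $t+1$ to finitely many test functions. For a standard normal $g$, the following relations hold uniformly in $x_1,\dots,x_t$, with errors that can be made arbitrarily small by the choice of $\varepsilon$:

1. $\langle\chi_S,\chi_{S'}\rangle\approx\mathbb 1(S=S')\,(\mathbb E\psi(g)^2)^{|S|}$;
2. $\|\chi_{\{l\}}-x_l\|^2\approx\mathbb E(g-\psi(g))^2$;
3. $\|P\chi_S\|\approx0$ for $|S|\ge2$.

For the third relation, note that $P\chi_S$ lies in the span of $x_1,\dots,x_t$ and one further orthonormal vector $x_{t+1}\in W$. The Gaussian expectation corresponding to each $\langle x_j,\chi_S\rangle$ vanishes, because some $l\in S\setminus\{j\}$ contributes an independent odd factor.

Let $H=\sum_{|S|\ge2}(-\theta)^{|S|}\chi_S\chi_S^{\sf T}$, and write
$$\Gamma=-\theta\sum_lx_lx_l^{\sf T}+(I-P)H(I-P)+\Lambda,$$
where
$$\Lambda=\chi_\emptyset\chi_\emptyset^{\sf T}+\theta\sum_l\big(x_lx_l^{\sf T}-\chi_{\{l\}}\chi_{\{l\}}^{\sf T}\big)+\big(H-(I-P)H(I-P)\big).$$
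We have $\mathbb E\psi(g)^2\le1$ and $(1+\theta^2)^t\le\kappa$. Gaussian tails also give $t^2\,\mathbb E(g-\psi(g))^2\to0$ as $t\to\infty$. For large $t$ and then small $\varepsilon$, relations 1–3 therefore imply
$$\|\Gamma\|_F\le\tfrac54\sqrt\kappa,\qquad\|H\|_2\le2\theta^2,\qquad\|\Lambda\|_F\le\tfrac54 .$$
Using $\Gamma\ge0$, the bound $\|E_-\|_F\le\sqrt{F(M)/\kappa}$ and (12), we obtain
$$-\tfrac54\sqrt{F(M)}\le\langle E,\Gamma\rangle\le-\theta t+\theta^2F(M)+\tfrac54\sqrt{F(M)} .$$
If $F(M)\le\frac19t\ln\kappa$, this gives $\frac16\sqrt{t\ln\kappa}\le\frac19(\ln\kappa)^2$, which is false for large $t$. This proves (11).

**The test.** Suppose an algorithm has ratio $(\ln\kappa)/20$ at rank $k+a$. Run it $n$ times, and reject $W$ if some output has loss at most $\frac19t\ln\kappa$. By (11), a random subspace is accepted with probability $1-o(1)$. If $W$ hides a partition, then (10) and Markov's inequality show that each run causes rejection with probability at least $1/10$. This contradicts Assumption 1. $\square$

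### Proof of Theorem 4

The matrix with all entries $-1$ shows that $\mathrm{OPT}\le4mn$. Hence $\|M^*\|_F\le3\sqrt{mn}$, and $M^*$ belongs to
$$\mathcal K=\{M:\|M\|_*\le3\sqrt{kmn}\}.$$

We split the loss of each entry into a part that does not depend on the data and a Lipschitz part:
$$\pi(x)=\kappa(x-1)_+^2+(x+1)_-^2,\qquad\varphi_{ij}(x)=(B_{ij}-x)_+^2+\kappa(B_{ij}-x)_-^2-\pi(x).$$
Each $\varphi_{ij}$ is continuously differentiable, convex on $[-1,1]$, and affine on either side of that interval. It is therefore convex and $4\kappa$-Lipschitz. With $\Omega$ the set of observed entries, the function
$$\hat F(M)=\sum_{i,j}\pi(M_{ij})+R^{-1}\sum_{(i,j)\in\Omega}\varphi_{ij}(M_{ij})$$
is convex and computable from the observations.

Let $\zeta=\sup_{\mathcal K}(\hat F-F)+\sup_{\mathcal K}(F-\hat F)$. Lemma 3, applied to $\varphi_{ij}$ and to $-\varphi_{ij}$, gives
$$\mathbb E\zeta\le48\,\kappa R^{-1}\sqrt{kmn}\;\mathbb E\|Z\|_2\le C\kappa\,mn\sqrt{kn/p}.$$

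Run Algorithm 1 with the pilot $\tilde B\in\arg\min_{\mathcal K}\hat F$. In (2), use $\hat F$ in place of $F$ and minimize over $\mathcal K$. Then $F(\tilde B)\le\mathrm{OPT}+\zeta$, so
$$\|\tilde B-M^*\|_F^2\le4(\mathrm{OPT}+\zeta).$$
Comparing the selected pair $(h,M_h)$ with $M^*$ through Lemma 5 gives
$$F(M_h)+\beta^{-1}\lambda_q^2\Phi_h(M_h)^2\le\mathrm{OPT}+\zeta+\beta\|\tilde B-M^*\|_F^2\le(1+4\beta)(\mathrm{OPT}+\zeta).$$
The rounding steps do not access $B$, and (5) holds conditionally on $\Omega$. Taking the expectation over $\Omega$ completes the proof. $\square$
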